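# Convergence to Mixed Boundary Points under Perturbed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chasparis, Shamma and Rantzer keep reinforcement learning away from non-Nash vertices by letting each agent experiment only when its own strategy is nearly pure. We ask whether this perturbation can create limits as well as remove them. For almost every finite game, small perturbations, and step-size exponents in $(1/2,1)$, we determine all possible limits. Without the perturbation, they are the pure profiles. With it, they are the perturbations of strict Nash equilibria and of *damped duels*. In a damped duel exactly two agents mix, and the rare errors of the others damp their oscillation. The damping is decided by an explicit sign condition, and the mixing agents need not play best replies. Thus the perturbation excludes non-Nash limits in almost every two-player game, but with three or more players it creates limits supported on strictly dominated actions, on an open set of games. In random three-player games with $m$ actions each, it removes at most $m^3$ non-Nash limits and, with probability tending to one, creates more than $m^4/22$. We also prove almost sure convergence in almost every potential game.

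## 1 Introduction

Reinforcement learning lets agents adapt in a game while observing nothing but their own actions and rewards. Its mean field is the replicator dynamics [2]. Unlike that ODE, however, the learning process may stop sampling a profitable action, and so converge to a boundary point which is not a Nash equilibrium [3, 4, 5].

Chasparis, Shamma and Rantzer [1] proposed an economical remedy: an agent experiments only when its own strategy is close to a vertex of the simplex. Their convergence theorems assume that the replicator dynamics has no boundary stationary points besides the vertices [1, Assumption 5.1]. This assumption fails in any game larger than $2\times2$ that contains a $2\times2$ coordination or matching-pennies subgame. At the resulting stationary points, some agents may be pure and experiment, while others mix and do not.

In this paper, we ask what the experiments of the first group do to the second. *Can the perturbation make the process converge to a boundary point which the unperturbed process avoids?*

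It can, and we characterize when. The error rate of a nearly pure agent follows the strategies of the others with a lag, and its errors feed back into their payoffs. If two of the others oscillate about an equilibrium of a subgame, this feedback may act as friction. The two agents then settle at mixed strategies, where they never experiment, and so they never discover that a better action exists.

The main result, Theorem 7.1, shows that in almost every game these *damped duels* and the strict Nash equilibria account for all limits, and that each of them is reached with positive probability. We then specialize to three classes of games. In potential games there are no duels, and almost sure convergence follows. In matching pennies with a third agent, the perturbation changes the probability of learning the mixed equilibrium from zero to one. In large random games, it creates more non-Nash limits than it removes.

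Sections 2 and 3 describe the games and the learning scheme. Section 4 collects the tools from stochastic approximation. Section 5 analyzes the stationary points, and Section 6 the process near a face of the domain. Section 7 proves the characterization, Section 8 specializes it, and Section 9 concludes.

*Notation:*

- $|x|$ and $|x|_\infty$ are the Euclidean and maximum norms, and $\iota=\sqrt{-1}$.
- $\Delta(m)$ is the probability simplex in $\mathbb R^m$, with vertices $e_s$.
- A matrix is *Hurwitz* if all its eigenvalues have negative real parts.
- $c$ and $K$ are positive constants, independent of time, which may change from line to line.

## 2 Terminology

A game has agents $i\in\mathcal I=\{1,\dots,n\}$, $n\ge2$, action sets $\mathcal A_i$ of sizes $m_i\ge2$, and rewards $R_i:\mathcal A\to(0,\infty)$, where $\mathcal A=\prod_i\mathcal A_i$. The extreme rewards are $R_{\min}$ and $R_{\max}$. "Almost every game" refers to Lebesgue measure on the rewards, with the action sets fixed.

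Strategy profiles form the set $\mathbf\Delta=\prod_i\Delta(m_i)$. At $\sigma\in\mathbf\Delta$, the expected reward of action $s$ of agent $i$ is $U_{is}(\sigma)$, which depends only on $\sigma_{-i}$. The agent's expected reward is $u_i(\sigma)=\sum_s\sigma_{is}U_{is}(\sigma)$. The profile $\sigma$ is a *Nash equilibrium* if $U_{is}(\sigma)\le u_i(\sigma)$ for all $i,s$. It is *strict* if it is pure and the inequality is strict for every unused action.

## 3 Perturbed Learning Automata

### 3.1 The scheme

At time $k$, each agent $i$ independently draws an action $\alpha_i(k)$ from $\sigma_i(x_i(k))$, where

$$\sigma_{is}(x_i)\triangleq(1-\zeta_i(x_i))x_{is}+\zeta_i(x_i)/m_i,\qquad \zeta_i\triangleq\lambda\eta_i,\qquad 0\le\lambda<1.$$

It then updates its state by

$$x_i(k+1)=x_i(k)+\epsilon(k)R_i(\alpha(k))\,[e_{\alpha_i(k)}-x_i(k)].\tag{1}$$

**Assumption 3.1 (Perturbation function)** *For some $\beta\in(1/2,1)$, each $\eta_i:\Delta(m_i)\to[0,1]$ is Lipschitz and vanishes where $|x_i|_\infty\le\beta$. It equals one at the vertices and is smooth near them.*

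The example in [1] is $\eta_i(x_i)=(|x_i|_\infty-\beta)_+^2/(1-\beta)^2$.

**Assumption 3.2 (Step size)** *$\epsilon(k)=1/(k^\nu+1)$ with $\nu\in(1/2,1)$. The process starts at an interior point of $\mathbf\Delta$, at a time $k_0$ with $\epsilon(k_0)R_{\max}<1$.*

The process therefore stays in the interior, and every finite sequence of action profiles has positive probability. We write $\mathcal F_k$ for the history before $\alpha(k)$ is drawn. The mean field of (1) is

$$\dot x_{is}=\overline g^\lambda_{is}(x)\triangleq x_{is}\big[(1-\zeta_i)U_{is}(\sigma)-u_i(\sigma)\big]+\zeta_iU_{is}(\sigma)/m_i,\qquad\sigma=\sigma(x).\tag{2}$$

For $\lambda=0$ this is the replicator dynamics.

### 3.2 Discussion

The earlier scheme of [6] uses $\eta_i\equiv1$. Whenever each $\eta_i$ is positive on the whole boundary and $\lambda>0$, a stationary point of (2) is interior and satisfies $(1-\lambda)U_{is}\le u_i$. It is thus an approximate Nash equilibrium. The non-Nash limits found below are specific to the localized perturbation of [1]. The later work [7] treats constant perturbations and constant step sizes, for which the invariant measures concentrate on pure profiles as $\lambda\to0$.

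Several results suggest that only strict equilibria should remain. They are the only asymptotically stable points of the replicator dynamics, which preserves volume in suitable coordinates [8, 9]. They are also the only stochastically asymptotically stable equilibria of regularized learning in generic games [10], and generically the only limits of exponential weights with fixed learning rates [11]. We show that the analogous statement for (1) holds with two agents and fails with three.

Mutation is known to stabilize mixed equilibria [12]. There, the mixing populations themselves mutate, and all stationary points are approximate equilibria. Auxiliary dynamics can also stabilize them [13]. Here the mixing agents use the unperturbed rule, and a third agent supplies the auxiliary dynamics unintentionally.

## 4 Background Convergence Analysis

### 4.1 Limit sets and unstable points

A compact invariant set is *internally chain transitive* if, for all $\delta,T>0$, any two of its points can be joined within it by orbit segments of duration at least $T$, separated by jumps smaller than $\delta$.

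**Proposition 4.1 (Propositions 4.1, 4.2, 6.4 and Theorem 5.7 in [15])** *Almost surely, the limit set of $x(k)$ is internally chain transitive for (2). In particular, if $x(k)$ converges, its limit is stationary. If a flow has a strict Lyapunov function and finitely many stationary points, each internally chain transitive set is a single stationary point.*

The next result is a form of Pemantle's theorem [16] which allows a remainder.

**Proposition 4.2 (Special case of Theorem 2.2.4 in [17])** *Let*

$$v(k+1)=v(k)+\epsilon(k)[G(v(k))+\xi(k)+\rho(k)],\tag{3}$$

*where $v(k),\rho(k)$ are $\mathcal F_k$-measurable and $\xi(k)$ is uniformly bounded with $\mathbb E[\xi(k)|\mathcal F_k]=0$. Let $G$ be $C^2$ near $0$, with $G(0)=0$, and let its Jacobian at $0$ have an eigenvalue with positive real part. Then the following event has probability zero: $v(k)\to0$, $\sum_k|\rho(k)|^2<\infty$, and the conditional covariance of $\xi(k)$ converges to a positive definite matrix.*

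### 4.2 Divergence-free mean fields

Proposition 4.2 says nothing about a purely imaginary spectrum. For that case we prove a stochastic counterpart of the volume argument.

**Proposition 4.3 (Nonconvergence under volume preservation)** *Let $z(k)\in\mathbb R^m$, $k\ge l$, be adapted, and let $\tau$ be a stopping time. Suppose that on $\{k<\tau\}$ the vector $Y(k)\triangleq(z(k+1)-z(k))/\epsilon(k)$ satisfies $|Y(k)|\le K$ and*

$$\big|\mathbb E[Y(k)^\gamma|\mathcal F_k]-M_\gamma(z(k))\big|\le K_\gamma\epsilon(k)$$

*for every multi-index $\gamma\neq0$, where each $M_\gamma$ is bounded and Lipschitz on $\mathbb R^m$. Let $b$ be the vector of the $M_\gamma$ with $|\gamma|=1$, and $M$ the matrix of those with $|\gamma|=2$. If $b$ is $C^1$, $\operatorname{div}b=0$, and $M-bb^{\mathrm T}\ge cI$, then for every $z^*$,*

$$\mathbb P[\tau=\infty,\ z(k)\to z^*]=0.$$

**Proof.** See Appendix A. □

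## 5 Stationary Points

### 5.1 Unperturbed dynamics

Let $p$ be stationary for $\lambda=0$. This means that $U_{is}(p)=u_i(p)$ for all $s$ in the support $S_i$ of $p_i$. Agent $i$ is *mixing* at $p$ if $|S_i|\ge2$, and a *spectator* otherwise. The *gap* of an unused action $s\notin S_i$ is

$$d_{is}\triangleq u_i(p)-U_{is}(p).$$

Fix $a_i\in S_i$. Near $p$, we use the coordinates

- $z_{is}=\log(x_{is}/x_{ia_i})$, for mixing $i$ and $s\in S_i\setminus\{a_i\}$;
- $w_{is}=x_{is}$, for spectators $i$ and $s\ne a_i$;
- $y_{is}=x_{is}$, for mixing $i$ and $s\notin S_i$.

Wherever the mixing agents are unperturbed, (2) gives

$$\dot z_{is}=b_{is}(\sigma)\triangleq U_{is}(\sigma)-U_{ia_i}(\sigma).\tag{4}$$

Let $J\triangleq\partial_zb$ at $p$, for $\lambda=0$. Since $b_{is}$ does not depend on agent $i$'s strategy, the diagonal blocks of $J$ vanish.

**Definition 5.1 (Regular points, centers and duels)** *The point $p$ is* regular *if all gaps are nonzero and $J$ is invertible (the latter is vacuous at a vertex). A regular point is a* center *if exactly two agents mix and the eigenvalues of $J$ are simple and purely imaginary. A* duel *is a center with at least one spectator, at which all gaps of all spectators are positive.*

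At a duel, define for each spectator $i$ and each $s\ne a_i$ the column and row vectors

$$B_{is}\triangleq b(e_s,p_{-i}),\qquad C_{is}\triangleq\frac{U_{ia_i}\,\partial_zU_{is}-U_{is}\,\partial_zU_{ia_i}}{m_i\,d_{is}}\bigg|_p .$$

The first measures how the error $s$ affects the mixing agents. The second measures how they affect its frequency.

**Definition 5.2 (Damped duel)** *For each eigenvalue $\iota\omega$ of $J$ with $\omega>0$, let $\ell,r$ be left and right eigenvectors with $\ell r=1$, and set*

$$\kappa_\omega\triangleq\operatorname{Re}\sum_{i\text{ spectator}}\ \sum_{s\ne a_i}\frac{(\ell B_{is})(C_{is}r)}{d_{is}+\iota\omega}.\tag{5}$$

*The duel is* damped *if every $\kappa_\omega$ is negative.*

The gaps of the mixing agents do not appear in (5), and they may have either sign.

**Definition 5.3 (Generic game)** *A game is* generic *if, for $\lambda=0$:*

1. *every stationary point is regular;*
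2. *at every stationary point other than a vertex or a center, $J$ has an eigenvalue with positive real part;*
3. *at every duel, all $\kappa_\omega$ are nonzero.*

**Proposition 5.1 (Genericity)** *Almost every game is generic.*

**Proof.** See Appendix B. □

### 5.2 Perturbed dynamics

We call $\beta$ *admissible at $p$* if $\beta>|p_i|_\infty$ for every mixing agent $i$. In that case (2) extends smoothly in $(x,\lambda)$ to a neighborhood of $(p,0)$, with $x$ in the affine hull of $\mathbf\Delta$.

**Lemma 5.1 (Sensitivity of stationary points)** *Let $p$ be regular and $\beta$ admissible at $p$. For small $\lambda\ge0$, the extended field has exactly one zero $p^\lambda$ in a fixed neighborhood of $p$. This zero is smooth in $\lambda$, with $p^0=p$, and has coordinates*

$$y=0,\qquad w_{is}=\lambda\frac{U_{is}(p)}{m_id_{is}}+O(\lambda^2).\tag{6}$$

*For small $\lambda>0$, it lies in $\mathbf\Delta$ if and only if all gaps of all spectators are positive.*

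**Proof.** At $(p,0)$ the Jacobian is block triangular, with diagonal blocks $J$ and $\operatorname{diag}\{-d_{is}\}$. It is invertible, so the implicit function theorem gives $p^\lambda$. The same theorem applies within the invariant set $\{y=0\}$, and uniqueness gives $y=0$. Differentiating $\dot w_{is}=0$ at $\lambda=0$ yields $-d_{is}\,dw_{is}/d\lambda+U_{is}(p)/m_i=0$. This is (6), and the last claim follows since $U_{is}>0$. □

In particular, a generic game has finitely many stationary points for $\lambda=0$. Every $\beta$ close enough to one is admissible at all of them, and we then simply call it *admissible*.

Let $A(\lambda)$ be the Jacobian at $p^\lambda$ of the restriction of (2) to $\{y=0\}$.

**Lemma 5.2 (Sensitivity of eigenvalues)** *In the setting of Lemma 5.1, let $\lambda>0$ be small.*

*(a) If $p$ is a strict Nash equilibrium or a damped duel, then $A(\lambda)$ is Hurwitz.*

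*(b) If $J$ has an eigenvalue with positive real part, or if $p$ is a duel with some $\kappa_\omega>0$, then $A(\lambda)$ has an eigenvalue with positive real part.*

**Proof.** Let $D$ be the diagonal matrix of the spectators' gaps. The eigenvalues of $A(0)$ are those of $J$ and of $-D$, so continuity settles everything except duels.

At a duel, let $B$ have columns $B_{is}$ and let $C$ have rows $C_{is}$. Since $b$ is affine in each spectator's strategy and $b(p)=0$, we have $\partial_wb=B$ at $(p,0)$. By (2) and (6), at $p^\lambda$,

$$\partial_z\dot w_{is}=\frac{\lambda U_{is}}{m_id_{is}}\,\partial_z(U_{is}-U_{ia_i})+\frac\lambda{m_i}\partial_zU_{is}+O(\lambda^2)=\lambda C_{is}+O(\lambda^2).$$

Hence, in the coordinates $(z,w)$,

$$A(\lambda)=\begin{pmatrix}J(\lambda)&B+O(\lambda)\\ \lambda C+O(\lambda^2)&-D+O(\lambda)\end{pmatrix},\qquad J(0)=J.$$

The eigenvalue $\iota\omega$ of $A(0)$ is simple, with right eigenvector $(r,0)$ and left eigenvector $(\ell,\ \ell B(D+\iota\omega I)^{-1})$. Its continuation is therefore

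$$\iota\omega+\lambda\big[\ell J'(0)r+\ell B(D+\iota\omega I)^{-1}Cr\big]+O(\lambda^2).$$

The real matrix $J(\lambda)$ has two diagonal blocks, both zero, so $\operatorname{diag}\{I,-I\}$ conjugates it to $-J(\lambda)$. Its spectrum is thus symmetric about the imaginary axis, and its simple imaginary eigenvalues remain on that axis. Consequently $\operatorname{Re}\ell J'(0)r=0$, and the continued eigenvalue of $A(\lambda)$ has real part $\lambda\kappa_\omega+O(\lambda^2)$. □

### 5.3 Demonstration

Let $\alpha_1,\alpha_2\in\{+1,-1\}$ and $\alpha_3\in\{0,1\}$. For $\theta\in[-1,1]$, consider

$$R_1=3+\alpha_1(\alpha_2+\alpha_3/2),\qquad R_2=3-\alpha_1\alpha_2,\qquad R_3=3-\alpha_3-\theta\alpha_1.\tag{7}$$

Action $0$ is strictly dominant for agent 3, and against it agents 1 and 2 play matching pennies. At the unique Nash equilibrium $p$ they mix uniformly. With $z_i=\log(x_{i+}/x_{i-})$,

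$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad C=\begin{pmatrix}-\theta/4&0\end{pmatrix},\qquad D=1.$$

Taking $\omega=1$, $r=(1,\iota)^{\mathrm T}$ and $\ell=(1,-\iota)/2$ gives $\kappa_1=-\theta/16$. Thus $p$ is a damped duel exactly when $\theta>0$, although $\theta$ has no effect on any agent's incentives.

## 6 Convergence to Boundary Points

Throughout this section, $\lambda\geq0$ is fixed and $q\in\mathbf\Delta$ is a stationary point of (2), near which (2) is smooth. We assume that

$$\zeta_i\text{ vanishes near }q_i\text{ whenever }q_i\text{ lacks full support.}\tag{8}$$

This covers all stationary points for $\lambda=0$, and the points $p^\lambda\in\mathbf\Delta$ for small $\lambda>0$.

Let $y$ now collect all coordinates of $x$ which vanish at $q$. Let $v$ collect the remaining coordinates of $x-q$, with one omitted for each agent. Then $v(k)$ satisfies (3), where $G$ agrees near $0$ with the mean field on the face $\{y=0\}$, and $|\rho(k)|\le K|y(k)|$ when $x(k)$ is near $q$. Let $A$ be the Jacobian of $G$ at $0$. For $q=p^\lambda$ and $\lambda>0$, it is similar to $A(\lambda)$.

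The first result extends the extinction argument of [1, 3, 5] from vertices to faces.

**Proposition 6.1 (Convergence with positive probability)** *If $A$ is Hurwitz, or $q$ is a vertex, then $\mathbb P[x(k)\to q]>0$.*

**Proof.** Let $\pi(k)\triangleq\prod_{j=k_0}^{k-1}(1-\epsilon(j)R_{\min})$. This sequence is summable because $\nu<1$. As long as only actions in the support of $q$ have been played, $|y(k)|\le K\pi(k)$.

First we steer the process to $q$. Suppose that at each step agent $i$ plays an action $s$ which maximizes $q_{is}-x_{is}$ over the support of $q_i$. Then $(e_s-x_i)^{\mathrm T}(q_i-x_i)\ge|q_i-x_i|^2$, so

$$|x_i(k+1)-q_i|^2\le(1-2\epsilon(k)R_{\min})|x_i(k)-q_i|^2+K\epsilon(k)^2.$$

Along this sequence of actions, $x(k)\to q$. Condition on following it up to a large time $l$, an event of positive probability.

Choose a positive definite quadratic form $V$ and a small $\delta>0$ such that $\nabla V^{\mathrm T}G\le-cV$ on $\{V<\delta\}$. At a vertex, take $V=0$. Let $\tau$ be the first $k\ge l$ such that $V(v(k))\ge\delta$ or an action outside the support has been played before time $k$. For $l\le k<\tau$, condition (8) bounds the probability of such an action at step $k$ by $K\pi(k)$. Also,

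$$\mathbb E[V(v(k+1))|\mathcal F_k]\le(1-c\epsilon(k))V(v(k))+K(\epsilon(k)^2+\pi(k)).$$

Optional stopping and a union bound give

$$\mathbb P[\tau<\infty|\mathcal F_l]\le V(v(l))/\delta+K\sum_{k\ge l}(\epsilon(k)^2+\pi(k)),$$

which is less than one for large $l$. On $\{\tau=\infty\}$, the almost-supermartingale theorem [20] shows that $V(v(k))$ converges and $\sum_k\epsilon(k)V(v(k))<\infty$. Thus $v(k)\to0$, and also $y(k)\to0$. □

For the converse we need two lemmas.

**Lemma 6.1 (Unused actions)** *If $q_{is}=0$ and $U_{is}(\sigma(q))\ne u_i(\sigma(q))$, then $x_{is}(k)/\epsilon(k)\to0$ almost surely on $\{x(k)\to q\}$.*

**Proof.** Write $X(k)=x_{is}(k)$. While $x(k)$ is in a small neighborhood $\mathcal N$ of $q$, the increment of $X$ has conditional mean $\epsilon(k)X(k)(U_{is}-u_i)$. It is bounded by $\epsilon(k)R_{\max}$, and its conditional second moment is at most $\epsilon(k)^2R_{\max}^2X(k)$. Let $\Gamma_l$ be the event that $x(k)\to q$ and $x(k)\in\mathcal N$ for all $k\ge l$. It suffices to argue on each $\Gamma_l$.

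Suppose $U_{is}-u_i\le-c$ on $\mathcal N$. Then $X(k)\exp(c\sum_{j<k}\epsilon(j))$, for $k\geq l$ and stopped on leaving $\mathcal N$, is a nonnegative supermartingale. It is almost surely bounded, and the claim follows since $\nu<1$.

Suppose instead $U_{is}-u_i\ge c$ on $\mathcal N$. Fix $j\ge l$ and put $t=\min\{1/R_{\max},c/R_{\max}^2\}$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, the process $\exp(-tX(k)/\epsilon(j))$, for $k\ge j$ and stopped on leaving $\mathcal N$, is a supermartingale. On $\Gamma_l$ it tends to one. Hence

$$\mathbb P[\Gamma_l|\mathcal F_j]\le\exp(-tX(j)/\epsilon(j)).$$

By Lévy's zero–one law, the left side tends to one almost surely on $\Gamma_l$ as $j\to\infty$. □

**Lemma 6.2 (Nondegenerate noise)** *At the state $q$, the covariance of $Z\triangleq(R_i(\alpha)[e_{\alpha_i}-q_i])_{i\in\mathcal I}$ is positive definite on the tangent space of the face $\{y=0\}$.*

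**Proof.** By (8), $\sigma_i(q_i)$ and $q_i$ have the same support. Let $h\ne0$ be tangent to the face, so that some $h_i$ is nonconstant on that support. If every agent plays an action maximizing $h_{is}$ over its support, then $h^{\mathrm T}Z>0$, because rewards are positive. If every agent plays a minimizer, then $h^{\mathrm T}Z<0$. Both events have positive probability. □

**Proposition 6.2 (Nonconvergence)** *Suppose $U_{is}(\sigma(q))\ne u_i(\sigma(q))$ whenever $q_{is}=0$. Then $\mathbb P[x(k)\to q]=0$ in each of the following cases:*

*(a) $A$ has an eigenvalue with positive real part;*

*(b) $q$ is not a vertex, and every $\zeta_i$ vanishes near $q_i$.*

**Proof.** By Lemma 6.1, $|y(k)|=o(\epsilon(k))$ almost surely on $\{x(k)\to q\}$. Part (a) then follows from Lemma 6.2 and Proposition 4.2.

For (b), use the coordinates $z$ of Section 5.1 and a small closed ball $\mathcal B$ centered at $z(q)$. For large $l$, let $\tau_l$ be the first $k\ge l$ with $z(k)\notin\mathcal B$ or $|y(k)|>\epsilon(k)$. For $l\le k<\tau_l$,

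$$\frac{z_{is}(k+1)-z_{is}(k)}{\epsilon(k)}=R_i(\alpha)\left(\frac{1_{\{\alpha_i=s\}}}{x_{is}}-\frac{1_{\{\alpha_i=a_i\}}}{x_{ia_i}}\right)+O(\epsilon(k)).$$

Up to errors $O(\epsilon(k))$, the conditional moments of this vector are smooth functions of $z(k)$, obtained by setting $y=0$. The mean is the field (4) on the face. That field is defined for all $z$, and it is smooth, bounded, Lipschitz and divergence-free. By Lemma 6.2, the covariance is uniformly positive definite on $\mathcal B$.

Extend the covariance and the moments of order at least three beyond $\mathcal B$ by composing them with the nearest-point projection onto $\mathcal B$. Proposition 4.3 now gives $\mathbb P[\tau_l=\infty,\ z(k)\to z(q)]=0$. Up to a null set, the union of these events over $l$ contains $\{x(k)\to q\}$. □

## 7 Limits of the Perturbed Dynamics

We say that a finite set $\mathcal L$ is *the set of limits* of the process if

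- $\mathbb P[x(k)\to q]>0$ for every $q\in\mathcal L$, and
- $\mathbb P[x(k)\text{ converges to a point outside }\mathcal L]=0$.

This does not assert that the process converges.

**Theorem 7.1 (Characterization of limits)** *Consider a generic game, and let Assumptions 3.1–3.2 hold with $\beta$ admissible. There is $\lambda_0>0$ such that, for every initial state:*

*(a) if $\lambda=0$, the set of limits is the set of all vertices of $\mathbf\Delta$;*

*(b) if $0<\lambda<\lambda_0$, the set of limits is*

$$\{p^\lambda:\ p\text{ is a strict Nash equilibrium or a damped duel}\}.$$

**Proof.** By Proposition 4.1, only stationary points need to be considered. For $\lambda=0$ there are finitely many. Proposition 6.1 applies to the vertices and Proposition 6.2(b) to all others. This proves (a).

As $\lambda\to0$, $\overline g^\lambda\to\overline g^0$ uniformly. By compactness and Lemma 5.1, the stationary points for small $\lambda>0$ are exactly those $p^\lambda$ for which all spectators' gaps are positive. The unused actions at $p^\lambda$ belong to mixing agents, and their gaps remain nonzero by continuity. The hypothesis of Proposition 6.2 therefore holds. Genericity leaves three cases.

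1. The point $p$ is a strict Nash equilibrium or a damped duel. By Lemma 5.2(a) and Proposition 6.1, $p^\lambda$ is the limit with positive probability.
2. The matrix $J$ has an eigenvalue with positive real part, or $p$ is a duel with some $\kappa_\omega>0$. By Lemma 5.2(b) and Proposition 6.2(a), that probability is zero.
3. The point $p$ is a center and $n=2$. No agent is perturbed near $p$, so $p^\lambda=p$. By Proposition 6.2(b), the probability is zero. □

A duel needs a spectator, so we obtain the following.

**Corollary 7.1 (Two agents)** *In almost every two-player game, for admissible $\beta$ and small $\lambda>0$, the limits are exactly the perturbations of the strict Nash equilibria.*

With more agents, even dominant actions do not prevent failure.

**Corollary 7.2 (Limits on dominated actions)** *For each $n\ge3$, there is a nonempty open set of $n$-player games in which every agent has a strictly dominant action, and which have a stationary point $p$ with the following properties for every $\beta>3/4$:*

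*(a) for $\lambda=0$, $\mathbb P[x(k)\to p]=0$;*

*(b) for all small $\lambda>0$, $\mathbb P[x(k)\to p^\lambda]>0$, and at $p^\lambda$ two agents play their dominant actions with probability zero.*

**Proof.** Take (7) with $\theta=1$. Give each of agents 1 and 2 a third action, $\alpha_i=0$, which pays that agent $5$ regardless of the others. All other rewards are still given by (7). The new actions are strictly dominant. Give any further agents two actions with constant rewards $2$ and $1$, and no influence on the others.

Let $p$ be the point of Section 5.3, with the further agents at their dominant actions. The third actions have gaps $-2$, and the further agents contribute zero to (5). So $p$ is still a damped duel.

Under small changes of the rewards, a regular point persists by the implicit function theorem. A center remains a center by the spectral symmetry in the proof of Lemma 5.2, and (5) is continuous. Hence the damped duel and the strict dominance both persist. Proposition 6.2(b) gives (a). Lemmas 5.1–5.2 and Proposition 6.1 give (b). □

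## 8 Specialization to Three Classes of Games

### 8.1 Potential games

A game is a *weighted potential game* [21] if there are $c_i>0$ and $f:\mathcal A\to\mathbb R$ such that

$$R_i(s,\alpha_{-i})-R_i(t,\alpha_{-i})=c_i[f(s,\alpha_{-i})-f(t,\alpha_{-i})]$$

for all $i,s,t,\alpha_{-i}$. This class contains the common-payoff, congestion and rescaled partnership games.

Propositions 8.3–8.4 of [1] give convergence to pure equilibria under Assumption 5.1 of that paper and a second-order condition on the noise. The latter is impractical to verify for more than two agents [7]. For almost every potential, neither is needed.

**Proposition 8.1 (Convergence in potential games)** *Consider a weighted potential game in which all stationary points for $\lambda=0$ are regular, as holds for almost every $f$. For admissible $\beta$ and small $\lambda>0$, almost surely $x(k)\to p^\lambda$ for some strict Nash equilibrium $p$.*

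**Proof.** Regularity for almost every $f$ is shown at the end of Appendix B; see also [22].

At a stationary point other than a vertex, $J=\Lambda HX$. Here $\Lambda=\operatorname{diag}\{c_iI\}$, $H$ is the Hessian of the multilinear extension of $f$ on the face, and $X=\partial x/\partial z$ is block diagonal, symmetric and positive definite. Thus $J$ is similar to $H(X\Lambda)$, the product of a symmetric and a positive definite matrix, and its eigenvalues are real. They are nonzero and sum to zero, so one is positive. The game is therefore generic, it has no duels, and all its stationary points are hyperbolic. By Theorem 7.1 and Proposition 4.1, it remains to show that for small $\lambda$ every internally chain transitive set is a point.

Suppose not, and take such sets $L_j$, none a point, for $\lambda_j\to0$. A subsequence converges in the Hausdorff metric to a set $L$. The flows converge uniformly on bounded time intervals, and the segments of a chain can be subdivided to have durations in $[T,2T]$. Hence $L$ is internally chain transitive for $\lambda=0$. The potential increases strictly along nonstationary replicator orbits, so $L=\{p\}$ for a stationary $p$.

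Let $A_0$ be the full Jacobian at $p$. By hyperbolicity, there is a symmetric $Q$ such that $QA_0+A_0^{\mathrm T}Q$ is positive definite. In a fixed neighborhood of $p$ and for all small $\lambda$, the function $(x-p^\lambda)^{\mathrm T}Q(x-p^\lambda)$ then has positive derivative along (2) except at $p^\lambda$. On a compact invariant subset of this neighborhood, its maximum and minimum must both occur at $p^\lambda$. The function is thus constant on that subset, which forces the subset to be $\{p^\lambda\}$. This contradicts the choice of $L_j$. □

### 8.2 Matching pennies with a spectator

The damping can also act globally.

**Proposition 8.2 (Almost sure convergence to a mixed equilibrium)** *Consider the game (7), with Nash equilibrium $p$, and let $\beta>3/4$.*

*(a) If $\lambda=0$, then $\mathbb P[x(k)\to p]=0$.*

*(b) If $\theta>0$ and $\lambda>0$ is small, then $\mathbb P[x(k)\to p^\lambda]=1$.*

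*(c) If $\theta<0$ and $\lambda>0$ is small, then almost surely $x(k)$ does not converge.*

**Proof.** Part (a) is a case of Proposition 6.2(b). The stationary points for $\lambda=0$ are the vertices and one center for each value of $\alpha_3$. For $\theta\ne0$ the game is generic, $\beta$ is admissible, $p$ is the only duel, and there is no strict equilibrium. Theorem 7.1 gives (c).

For (b), we add up one storage function per agent, in the manner of passivity arguments [14]. Put

$$\mu_i=\sigma_{i+}-\sigma_{i-}\ \ (i=1,2),\qquad w=x_{31},\qquad h(w)=\zeta_3\cdot(\tfrac12-w),\qquad s(w)=\sigma_{31}=w+h(w).$$

Then (2) becomes

$$\dot z_1=P_1(\mu_2+s/2)-3Q_1,\qquad \dot z_2=-P_2\mu_1-3Q_2,\qquad \dot w=F(w)-\theta\mu_1h(w),$$

where

$$P_i=\frac{\sigma_{i+}}{x_{i+}}+\frac{\sigma_{i-}}{x_{i-}}>0,\qquad Q_i=\frac{\zeta_i}2\Big(\frac1{x_{i-}}-\frac1{x_{i+}}\Big),\qquad F(w)=(2+w)h(w)-w(1-w).$$

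The quantities $\mu_i,P_i,Q_i$ depend only on $z_i$.

Fix $w_0\in(0,1/4)$ such that $\eta_3$ is smooth and positive on $[0,w_0]$. For small $\lambda$, we have $\dot w<0$ whenever $w\in[w_0,1]$. On $[0,w_0]$ we have $h>0$, $s'>0$ and $F'<0$, and $F$ has a unique zero $\tilde w=O(\lambda)$. The field points strictly inward when $x_1$ or $x_2$ is a vertex. Every solution therefore eventually stays in a compact set on which $z_1,z_2$ are finite and $w\le w_0$.

Let $\tilde s=s(\tilde w)$, $\tilde\mu_1=0$ and $\tilde\mu_2=-\tilde s/2$, and define

$$W=\sum_{i=1}^2\int_0^{z_i}\frac{\mu_i(u)-\tilde\mu_i}{P_i(u)}\,du+\int_{\tilde w}^w\frac{s(u)-\tilde s}{2\theta h(u)}\,du.$$

All cross terms cancel on differentiation, leaving

$$\dot W=-3\sum_{i=1}^2\frac{(\mu_i-\tilde\mu_i)Q_i}{P_i}+\frac{(s-\tilde s)F}{2\theta h}.$$

If $Q_i\ne0$, it has the sign of $\mu_i$, and $|\mu_i|>(1-\lambda)/2>|\tilde\mu_i|$. Also $(s-\tilde s)F<0$ unless $w=\tilde w$. Thus $\dot W\le0$.

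Along an orbit with $\dot W\equiv0$, we get successively $w\equiv\tilde w$, $\mu_1\equiv0$ and $\mu_2\equiv\tilde\mu_2$. These equations determine a single point, which must be $p^\lambda$, and it is a strict local minimum of $W$. By LaSalle's principle, $p^\lambda$ is globally asymptotically stable in $\mathbf\Delta$. It is then the only nonempty compact invariant set, and Proposition 4.1 gives (b). □

### 8.3 Random games

Finally, we show that non-Nash damped duels are typical of large games.

**Proposition 8.3 (Number of non-Nash limits)** *Let three agents have $m$ actions each, and draw all rewards independently from a fixed density on $(0,\infty)$. With probability tending to one as $m\to\infty$, the game has more than $m^4/22$ damped duels which are not Nash equilibria.*

By Theorem 7.1, each of these gives a limit of the perturbed scheme, for admissible $\beta$ and small $\lambda>0$. The unperturbed scheme has exactly $m^3$ limits.

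**Proof.** The game is almost surely generic. Fix two-element sets $S_1\subset\mathcal A_1$ and $S_2\subset\mathcal A_2$. Let $N(S_1,S_2)$ count the actions $a\in\mathcal A_3$ for which $S_1\times S_2\times\{a\}$ is the support of a damped duel.

*Mean.* This support carries a center exactly when the best replies in the corresponding $2\times2$ game form a cycle. That event $E_a$ has probability $1/8$, and the center $p^a$ is then unique. Given $R_1$ and $R_2$, the values $U_{3t}(p^a)$, $t\in\mathcal A_3$, are independent with a common continuous law. So $a$ is the best reply with probability $1/m$.

For every $t\ne a$, exchange agent 1's rewards for its two actions in $S_1$ at all profiles with $\alpha_3=t$, and do the same for agent 2. This preserves the law of the game, as well as $p^a$, $J$, $C$ and $D$. It replaces $B$ by $-B$, and so reverses the sign of (5). Hence a duel is damped with conditional probability $1/2$, and

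$$\mathbb E\,N(S_1,S_2)=m\cdot\frac18\cdot\frac1m\cdot\frac12=\frac1{16}.$$

*Variance.* Let $a\ne a'$. Given $R_1$ and $R_2$, on $E_a\cap E_{a'}$, the pair of agent 3's best replies to $p^a$ and $p^{a'}$ has a law invariant under permutations of $\mathcal A_3$. It equals $(a,a')$ with probability at most $1/(m(m-1))$. Thus $\mathbb E\,N(S_1,S_2)^2\le2$.

Almost surely, $N(S_1,S_2)$ is a function of the rewards on $S_1\times S_2\times\mathcal A_3$. Only $O(m^6)$ pairs of these blocks overlap. The sum over all $S_1,S_2$ therefore has mean $\binom m2^2/16\sim m^4/64$ and variance $O(m^6)$.

*Nash equilibria.* Condition on the $2\times2$ game at $a$, with $E_a$ holding. Each of agent 1's other $m-2$ actions independently earns more than $u_1(p^a)$ with some probability $\pi$. The law of $\pi$ does not depend on $m$. Moreover $\pi>0$ almost surely, since $u_1(p^a)$ lies below the essential supremum of the reward law. These events are independent of $R_3$. The expected number of Nash equilibria counted by $N(S_1,S_2)$ is thus at most $\mathbb E[1_{E_a}(1-\pi)^{m-2}]$, which tends to zero.

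By the inequalities of Chebyshev and Markov, the number of non-Nash damped duels counted above, divided by $m^4$, tends to $1/64$ in probability. There are three choices of the spectator, and $3/64>1/22$. □

## 9 Conclusions

We determined the possible limits of reinforcement learning when agents experiment only near pure strategies. In almost every game, they arise from strict Nash equilibria and damped duels. The perturbation of [1] therefore excludes non-Nash limits in almost all two-player games and potential games, without any assumption on boundary stationary points. In general games it introduces new limits, which may be mixed equilibria or may involve strictly dominated actions. Experimenting along the whole boundary removes the non-Nash ones.

The results identify which limits have positive probability, but do not estimate those probabilities in general. The thresholds on $\beta$ and $\lambda$ depend on the game. We have not treated the endpoint $\nu=1$, also allowed in [1], where extinction depends on the scale of the rewards.

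## A Proof of Proposition 4.3

We show that a smoothed law of $z(k)$ stays bounded in $L^2$ while the smoothing scale tends to zero. The kernel estimates are commutator bounds in the spirit of [18].

Fix a Schwartz function $\phi\ge0$ with $\int\phi=1$, $\phi(0)>0$, and compactly supported Fourier transform. For any function $\psi$, write $\psi_h(u)=h^{-m}\psi(u/h)$. Choose $\chi\in(1/(2\nu),1)$ and set $h(k)=\epsilon(k)^\chi$. Then

$$\sum_kh(k)^2<\infty,\qquad \epsilon(k)/h(k)\to0,\qquad 0\le h(k)-h(k+1)\le K\epsilon(k)h(k).$$

Define $f_k(u)\triangleq\mathbb E[1_{\{\tau>k\}}\phi_{h(k)}(u-z(k))]$, and let $\|\cdot\|$ be the $L^2$ norm. It suffices to prove that $\sup_k\|f_k\|<\infty$. Indeed, for every ball $\mathcal B$ centered at $z^*$, Fatou's lemma then gives

$$\mathbb P[\tau=\infty,\ z(k)\to z^*]\le\liminf_k\int_{\mathcal B}f_k\le K\operatorname{vol}(\mathcal B)^{1/2}.$$

Fix a large $k$ and suppress it from the notation. Put $N_0=\|f\|$, $N_1=\|\nabla f\|$ and $\mathbb E'=\mathbb E[1_{\{\tau>k\}}\,\cdot\,]$.

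*Step 1: kernel estimates.* Let $\Psi(u)=(1+|u|)^{-m-1}$. Since $\phi$ is bounded below on a small cube, $\Psi$ is dominated by a combination of translates of $\phi$ with summable nonnegative coefficients. Hence

$$\|\mathbb E'\Psi_h(\cdot-z)\|\le KN_0.\tag{9}$$

Shifting the argument of $\Psi_h$ by $O(h)$, or replacing $h$ by a value in $[h/2,h]$, changes $\Psi_h$ by at most a bounded factor.

Let $F_\gamma(u)=\mathbb E'[Y^\gamma\phi_h(u-z)]$. The conditional mean of $Y^\gamma$ is $M_\gamma(u)+O(\epsilon+|u-z|)$. Furthermore,

$$(\epsilon+|u|)\phi_h(u)\le Kh\Psi_h(u),\qquad(\epsilon+|u|)|\nabla\phi_h(u)|\le K\Psi_h(u).$$

So (9) yields

$$\|F_\gamma-M_\gamma f\|\le KhN_0,\qquad\|\nabla F_\gamma-M_\gamma\nabla f\|\le KN_0.\tag{10}$$

The Fourier transform of $F_\gamma$ is supported in a ball of radius $K/h$. By Plancherel's theorem and (10), for every multi-index $\gamma'\ne0$,

$$\|\partial^{\gamma'}F_\gamma\|\le Kh^{1-|\gamma'|}(N_0+N_1).\tag{11}$$

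*Step 2: expansion.* Fix an integer $L$ with $L(1-\chi)\ge2$. Since $\{\tau>k+1\}\subset\{\tau>k\}$,

$$0\le f_{k+1}\le\mathbb E'\phi_{h(k+1)}(\cdot-z-\epsilon Y)=f+T,\qquad T=\sum_{j=0}^LT_j.$$

Here $T_0=\mathbb E'(\phi_{h(k+1)}-\phi_h)(\cdot-z-\epsilon Y)$ accounts for the change of scale. The Taylor terms are

$$T_j=(-\epsilon)^j\sum_{|\gamma|=j}\partial^\gamma F_\gamma/\gamma!\,,\qquad1\le j<L,$$

and $T_L$ is the Taylor remainder. By (9), $\|T_L\|\le K(\epsilon/h)^LN_0\le K\epsilon^2N_0$.

The identity $\partial_h\phi_h=-\operatorname{div}[(u\phi)_h]$ and (9) show that $T_0=\operatorname{div}\Theta$ for a field $\Theta$ with $\|\Theta\|\le K\epsilon hN_0$. They also give $\|T_0\|\le K\epsilon N_0$.

*Step 3: energy estimate.* Since $\operatorname{div}b=0$, we have $\int f\,b^{\mathrm T}\nabla f=0$. Integrating by parts once and using (10)–(11), we obtain

$$\begin{aligned}
|\langle f,T_0\rangle|+|\langle f,T_1\rangle|&\le K\epsilon hN_0N_1,\\
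2\langle f,T_2\rangle&\le-\epsilon^2\int\nabla f^{\mathrm T}M\nabla f+K\epsilon^2N_0N_1,\\
|\langle f,T_j\rangle|&\le K(\epsilon^3/h)N_1(N_0+N_1),\qquad3\le j<L.
\end{aligned}$$

The same bounds give

$$\|T+\epsilon\,b^{\mathrm T}\nabla f\|\le K\epsilon N_0+K(\epsilon^2/h)N_1.$$

Expanding $\|f+T\|^2$, we conclude that

$$\|f_{k+1}\|^2\le N_0^2-\epsilon^2\int\nabla f^{\mathrm T}(M-bb^{\mathrm T})\nabla f+K\Big[\frac{\epsilon^3}hN_1^2+\epsilon hN_0N_1+\epsilon^2N_0^2\Big].$$

The second term is at most $-c\epsilon^2N_1^2$. For large $k$, half of it absorbs $K(\epsilon^3/h)N_1^2$. The other half absorbs $K\epsilon hN_0N_1$ at the cost of a term $Kh^2N_0^2$. Thus

$$\|f_{k+1}\|^2\le(1+Kh(k)^2)\|f_k\|^2.$$

Since $\sum_kh(k)^2<\infty$, the norms $\|f_k\|$ are bounded. □

## B Proof of Proposition 5.1

We follow Harsanyi's use of Sard's theorem [19]. Let the reward array $R$ range over $\mathbb R^N$, where $N=n|\mathcal A|$, and fix the supports $S_i$. Let $E$ be the set of pairs $(p,R)$ such that $p$ has these supports and $b(p)=0$.

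For fixed $p$, the map $R\mapsto b(p)$ is linear and onto. So $E$ is a vector bundle over the relative interior of the face, with total dimension $N$. The projection $E\to\mathbb R^N$ is smooth, and therefore maps null sets to null sets. Its critical points are exactly the pairs at which $J$ is singular. By Sard's theorem, almost no game has such a point. This also disposes of supports with one mixing agent, or with two mixing agents whose supports differ in size, since $J$ is then always singular.

For the other conditions, Fubini's theorem reduces the task to showing that the exceptions are null in each fiber of $E$. The functions $U_{is}$ are arbitrary multi-affine functions of $\sigma_{-i}$, chosen independently for different $(i,s)$. Their values and first derivatives at $p$ are independent linear functionals of $R$, and the fiber constrains only the values on the supports. In particular, the following can be included in a system of linear coordinates on the fiber:

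- the gaps, and the spectators' values $U_{ia_i}(p)$;
- the off-diagonal blocks of $J$, and the vectors $B_{is}$;
- the spectators' derivatives $\partial_zU_{is}(p)$, $s\in\mathcal A_i$.

Thus the gaps are nonzero almost everywhere, which completes condition 1 of Definition 5.3.

Suppose at least three agents mix. Then $\operatorname{tr}J^3$ is a nonzero polynomial in these coordinates, as a three-cycle through three different agents shows. Where it is nonzero, the spectrum of the real matrix $J$ cannot be purely imaginary. Since $\operatorname{tr}J=0$, some eigenvalue then has positive real part.

Suppose two agents mix, with supports of equal size. The discriminant of the characteristic polynomial of $J$ is a nonzero polynomial, as the off-diagonal blocks $I$ and $\operatorname{diag}\{1,2,\dots\}$ show. So the eigenvalues are simple almost everywhere. Since $\operatorname{tr}J=0$, either they are all imaginary or one has positive real part. This proves condition 2.

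Finally, consider a duel, and fix a spectator $i$ and an action $s\ne a_i$. Almost everywhere, $U_{ia_i}(p)\ne0$ and $\ell B_{is}\ne0$ for every left eigenvector $\ell$. The real and imaginary parts of $r$ are linearly independent, because its eigenvalue is not real. Hence $\partial_zU_{is}(p)\,r$ ranges over all of $\mathbb C$ as the real row vector $\partial_zU_{is}(p)$ varies. With the other coordinates fixed, $\kappa_\omega$ is therefore a nonconstant affine function of this vector, and it vanishes only on a null set. This proves condition 3.

For weighted potential games, regularity depends only on $f$. The first derivatives at $p$ of the multilinear extension of $f$ can be prescribed freely. The proof of condition 1 therefore applies with $f$ in place of $R$. □

## References

[1] G. C. Chasparis, J. S. Shamma, and A. Rantzer, "Nonconvergence to saddle boundary points under perturbed reinforcement learning," *International Journal of Game Theory*, vol. 44, pp. 667–699, 2015. Statement numbers refer to the preprint of December 7, 2012.

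[2] T. Börgers and R. Sarin, "Learning through reinforcement and replicator dynamics," *Journal of Economic Theory*, vol. 77, pp. 1–14, 1997.

[3] M. Posch, "Cycling in a stochastic learning algorithm for normal form games," *Journal of Evolutionary Economics*, vol. 7, pp. 193–207, 1997.

[4] E. Hopkins and M. Posch, "Attainability of boundary points under reinforcement learning," *Games and Economic Behavior*, vol. 53, pp. 110–125, 2005.

[5] D. Lamberton, G. Pagès, and P. Tarrès, "When can the two-armed bandit algorithm be trusted?" *Annals of Applied Probability*, vol. 14, pp. 1424–1454, 2004.

[6] G. C. Chasparis and J. S. Shamma, "Distributed dynamic reinforcement of efficient outcomes in multiagent coordination and network formation," *Dynamic Games and Applications*, vol. 2, pp. 18–50, 2012.

[7] G. C. Chasparis, "Stochastic stability of perturbed learning automata in positive-utility games," *IEEE Transactions on Automatic Control*, vol. 64, 2019. arXiv:1709.05859.

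[8] K. Ritzberger and J. W. Weibull, "Evolutionary selection in normal-form games," *Econometrica*, vol. 63, pp. 1371–1399, 1995.

[9] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[10] A. Giannou, E.-V. Vlatakis-Gkaragkounis, and P. Mertikopoulos, "Survival of the strictest: Stable and unstable equilibria under regularized learning with partial information," in *Conference on Learning Theory*, 2021. arXiv:2101.04667.

[11] M. d'Andrea, F. Gensbittel, and J. Renault, "Games played by exponential weights algorithms," arXiv:2407.06676, 2024.

[12] J. Bauer, M. Broom, and E. Alonso, "The stabilization of equilibria in evolutionary game dynamics through mutation: mutation limits in evolutionary games," *Proceedings of the Royal Society A*, vol. 475, 2019. arXiv:1905.07839.

[13] J. S. Shamma and G. Arslan, "Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria," *IEEE Transactions on Automatic Control*, vol. 50, pp. 312–327, 2005.

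[14] M. J. Fox and J. S. Shamma, "Population games, stable games, and passivity," *Games*, vol. 4, pp. 561–583, 2013.

[15] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics, vol. 1709, pp. 1–68, Springer, 1999.

[16] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Annals of Probability*, vol. 18, pp. 698–712, 1990.

[17] O. Raimond and P. Tarrès, "Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes," arXiv:2311.02978, 2023.

[18] R. J. DiPerna and P.-L. Lions, "Ordinary differential equations, transport theory and Sobolev spaces," *Inventiones Mathematicae*, vol. 98, pp. 511–547, 1989.

[19] J. C. Harsanyi, "Oddness of the number of equilibrium points: a new proof," *International Journal of Game Theory*, vol. 2, pp. 235–250, 1973.

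[20] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, pp. 233–257, Academic Press, 1971.

[21] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, vol. 14, pp. 124–143, 1996.

[22] B. Swenson, R. Murray, and S. Kar, "Regular potential games," *Games and Economic Behavior*, vol. 124, pp. 432–453, 2020.
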